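\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}

\title{Least Degeneracy of Small-Block Formulations for Chordal Semidefinite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

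\begin{document}
\maketitle

\begin{abstract}
Maximal clique decomposition makes a sparse Semidefinite Program (SDP) degenerate at low rank solutions. We ask how much of this degeneracy any other formulation can remove. We allow every exact, strictly feasible formulation of the positive semidefinite completable cone of a chordal graph by blocks of order at most $b$. Degeneracy is measured by the dimension of the set of multipliers at a generic point of rank $r$. We determine its minimum exactly for every chordal graph when $r=1$, and for every $r\geq1$ when the graph is strongly chordal. In both cases merging cliques attains the minimum. In the remaining cases merging is optimal within a factor $r(r+1)/2$, and we construct a new formulation that beats every merging on an example of rank two. We also determine the minimum for chordal sparse moment relaxations of every order at generic rank one points.
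\end{abstract}

\section{Introduction}

Semidefinite programs (SDPs) with sparse data are commonly solved by the conversion approach of Fukuda et al~\cite{Fuk,Nak}. The sparsity graph is extended to a chordal graph, each maximal clique receives its own matrix variable, and shared entries are equated. Implementations often merge cliques, using heuristics that weigh the size of the blocks against the number of equations~\cite{Nak,Sun,Gar}. Zhang and Lavaei~\cite{ZL} give complexity guarantees for a dualized version. The same decomposition underlies sparse moment relaxations in polynomial optimization~\cite{Waki,Las}.

Raghunathan and Knyazev~\cite{RK} found that conversion has a price. When the rank of the solution is below the size of a clique overlap, the converted SDP is primal degenerate in the sense of Alizadeh et al~\cite{AHO}, and its multipliers need not be unique. On a $4\times4$ example they observed that the Schur complement of an Interior Point Method (IPM) has condition number of order $1/\mu^2$ instead of $1/\mu$. They note that the analogous defect in linear programming is easily repaired, and assert without proof that for SDP the duplicated constraints have no linear remedy. This raises a design question. \emph{Among all formulations with blocks of a given order, which is the least degenerate?}

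The competitors are the semidefinite lifts of Gouveia et al~\cite{GPT}. Their blocks can be arbitrarily many and need not be submatrices of the original variable. Fawzi~\cite{Faw} and Averkov~\cite{Ave} bound the order of the blocks in a lift, and Scheiderer~\cite{Sch} shows that some cones have no lift. These results do not address multipliers. Kaibel and Walter~\cite{KW} study nondegenerate linear lifts of polytopes. More recently, Kang~\cite{Kang} quantified the degeneracy of the standard formulation of exact Boolean moment relaxations.

\subsection{Our Contribution}

We compare all exact, strictly feasible formulations of the cone constraint (Definition~\ref{def:form}) at generic points of a given rank $r\geq 1$.
\begin{itemize}
\item For every chordal graph, block order and rank, we bound the degeneracy of every formulation from below by a minimum over partitions of the cliques (Theorem~\ref{thm:lower}).
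\item Clique merging attains this bound if $r=1$ or if the graph is strongly chordal, and always comes within a factor $r(r+1)/2$ of it (Theorem~\ref{thm:merge}). At rank one the optimum is the least number of duplicated edges.
\item The restriction in the exact result cannot be dropped. We construct a new type of block (Theorem~\ref{thm:block}) which beats every merging on a chordal graph at rank two (\S\ref{sec:sun}).
\item At rank one, merging is also exactly optimal for sparse moment relaxations of every order (Theorem~\ref{thm:moment}).
\end{itemize}
Under standard regularity assumptions, each dimension of degeneracy contributes an eigenvalue of size $O(\mu)$ to the Schur complement (Theorem~\ref{thm:cond}).

The lower bound starts from two known ideas: a lift factorizes valid inequalities~\cite{GPT}, and the resulting sums of squares can be studied through their lowest order terms at a generic point~\cite{Sch}. We use them to extract a partition of the cliques from an arbitrary lift while keeping count of the multipliers.

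\S\ref{sec:form} defines formulations and \S\ref{sec:merge} describes clique merging. The theorems are proved in \S\ref{sec:main}. Examples follow in \S\ref{sec:ex} and conclusions in \S\ref{sec:concl}.

\subsection{Notation}

$\Sy^n$ is the space of real symmetric matrices of order $n$, with trace inner product $A\bullet B$, and $\Sy^n_+$ is its positive semidefinite cone. $P_{\C}$ consists of the rows of $P$ indexed by $\C$, and $X_{\C\C}$ is a principal submatrix. For a subspace $N\subseteq\R^n$ put $\Sy(N)=\spn\{pp^T: p\in N\}$. For a space $H$ of polynomials put $\Sy(H)=\spn\{h\otimes h:h\in H\}$, where $(h\otimes h)(\xi,\xi')=h(\xi)h(\xi')$. The two agree when vectors are read as linear forms. The dual of a cone $K$ is $K^*$, and the dimension of a cone is that of its span.

\subsection{Background on Graph Theory~\cite{BP}}

Throughout, $\G$ is a chordal graph on $\{1,\ldots,n\}$ with edge set $\E$ and maximal cliques $\C_1,\ldots,\C_\ell$. They are numbered with the \emph{running intersection property}: for $s>1$ the \emph{separator}
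\[
\D_s=\C_s\cap(\C_1\cup\cdots\cup\C_{s-1})
\]
lies in an earlier clique, chosen as the parent of $\C_s$ in the clique tree. We put $\D_1=\emptyset$. Conversely, pairwise incomparable sets with this property are the maximal cliques of a chordal graph.

A \emph{group} is a nonempty set $g\subseteq\{1,\ldots,\ell\}$. Let $\G_g$ be the union of the complete graphs on $\C_s$, $s\in g$, with vertex set $\B_g$ and edge set $\E_g$. We call $\G$ \emph{strongly chordal} if every $\G_g$ is chordal with maximal cliques $\C_s$, $s\in g$. This agrees with the usual notion~\cite{Far,Fag}. It holds when the clique tree is a path, and so for banded and block-arrow patterns.

\subsection{Background on Semialgebraic Sets~\cite{BCR}}

A property is \emph{generic} if it holds outside a proper algebraic subset. We use the following standard facts. A semialgebraic surjection has a semialgebraic section. A semialgebraic map on $\R^n$ is analytic near a generic point. Dimension is a semialgebraic function in a semialgebraic family. A semialgebraic null set, such as the boundary of a semialgebraic set, lies in a proper algebraic subset. Finally, an irreducible real polynomial that changes sign divides every polynomial vanishing on its real zeros~\cite[Theorem 4.5.1]{BCR}.

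\section{Formulations of a Sparse SDP}\label{sec:form}

Let $\Sy(\G)\subseteq\Sy^n$ consist of the matrices supported on the vertices and edges of $\G$, and let $\Pi$ be the orthogonal projection onto it. Define $\Sy(\G_g)\subseteq\Sy^n$ and $\Pi_g$ in the same way. An SDP with data in $\Sy(\G)$ has the form
\begin{equation}\label{sdp}
\min\ f_0(y)\quad\text{s.t.}\quad f_i(y)=\beta_i\ \ (i=1,\ldots,m),\qquad y\in K,
\end{equation}
with linear $f_i$ and with $K=K_\G:=\Pi(\Sy^n_+)$. The dual cone is $K_\G^*=\Sy(\G)\cap\Sy^n_+$.

\begin{lemma}[\cite{Gro,Agl}]\label{lem:chordal}
Let $X,S\in\Sy(\G)$. Then $X\in K_\G$ if and only if $X_{\C_s\C_s}\succeq0$ for all $s$. Also, $S\succeq0$ if and only if $S=\sum_sS_s$ with $S_s\succeq0$ supported on $\C_s\times\C_s$.
\end{lemma}

\begin{defn}\label{def:form}
Let $K$ be a convex cone that spans a finite dimensional space $\EE$. A \emph{formulation} of $K$ consists of a space $\BB=\prod_j\Sy^{b_j}$ of block diagonal matrices, a subspace $\LL\subseteq\BB$ containing a positive definite matrix, and a linear map $\pi:\LL\to\EE$ such that
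\[
K=\{\pi(Y): Y\in\LL,\ Y\succeq0\}.
\]
Its \emph{order} is $\max_jb_j$. The number of blocks is finite but arbitrary.
\end{defn}

Substituting $y=\pi(Y)$ turns \eqref{sdp} into an SDP over $\BB$, for any data. Free variables add no generality when $K$ contains no line, because a direction that leaves all blocks unchanged is then mapped to zero.

\section{Clique Merging}\label{sec:merge}

We describe merging in a form that also covers the construction of \S\ref{sec:opt}. A \emph{block for the group $g$} is a linear map $\Lambda_g:\Sy^{b_g}\to\Sy(\G_g)$ such that
\begin{itemize}
\item[(B1)] $\Lambda_g(Y)_{\C_s\C_s}\succeq0$ whenever $Y\succeq0$ and $s\in g$;
\item[(B2)] for each $x\in\R^n$ there is $Y\succeq0$ with $\Lambda_g(Y)=\Pi_g(xx^T)$.
\end{itemize}

\begin{lemma}\label{lem:assemble}
Let $\cP$ be a partition of $\{1,\ldots,\ell\}$, with a block for each group. Let $\LL$ consist of the tuples $Y=(Y_g)$ for which some $X\in\Sy(\G)$ satisfies
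\begin{equation}\label{assemble}
\Lambda_g(Y_g)=\Pi_g(X)\quad\forall\,g\in\cP,
\end{equation}
and put $\pi(Y)=X$. This is a formulation of $K_\G$.
\end{lemma}
\begin{proof}
The image of the positive semidefinite tuples lies in $K_\G$ by (B1) and Lemma~\ref{lem:chordal}, and contains $K_\G$ by (B2). For large $\lambda$ we have $\lambda I-\Lambda_g(I)\succeq0$ for all $g$. By (B2), $\Pi_g(\lambda I)-\Lambda_g(I)=\Lambda_g(Y_g')$ for some $Y'_g\succeq0$. The tuple $(I+Y'_g)$ is positive definite and lies in $\LL$.
\end{proof}

The \emph{merged block} is indexed by $\B_g$ and has $\Lambda_g=\Pi_g$. The \emph{merged formulation} of $\cP$ uses it for every group. Groups need not be connected in the clique tree, and entries of $Y_g$ outside $\G_g$ occur in no equation. The partition into singletons gives the conversion approach.

\subsection{Intuition for Optimality}

In a merged formulation, a multiplier is a splitting of the dual slack into one positive semidefinite summand per block. A slack $pp^T$ splits only into multiples of itself, so some block must be able to hold all of it. If two cliques are held by different blocks, a slack supported on their overlap can be placed in either, and the multiplier is not unique.

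In an arbitrary formulation the multiplier is not such a splitting. However, magnifying the formulation near a generic rank one point turns the multipliers of these slacks into splittings. The magnification is linear and takes place inside each block. It therefore increases neither the order of the blocks nor the dimension spanned by the multipliers.

\section{Least Degeneracy \& Optimality of Clique Merging}\label{sec:main}

\S\ref{sec:measure} defines our measure of degeneracy, and \S\ref{sec:degmerge} computes it for the formulations above. The lower bound is proved in \S\ref{sec:lower} and compared with constructions in \S\ref{sec:opt}. Moment relaxations and conditioning are treated in \S\ref{sec:moment} and \S\ref{sec:cond}.

\subsection{Primal Degeneracy and Dual Non-uniqueness}\label{sec:measure}

Fix a formulation of $K$ and let $\WW=(\ker\pi)^\perp\subseteq\BB$. The identity $\rho(Z)(\pi Y)=Z\bullet Y$ for $Y\in\LL$ defines a linear map $\rho:\WW\to\EE^*$ with kernel $\LL^\perp$. The \emph{multipliers} of $f\in\EE^*$ form the set
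\[
\cZ(f)=\{Z\in\WW: Z\succeq0,\ \rho(Z)=f\}.
\]
Since $\LL$ contains a positive definite matrix, conic duality shows that $\cZ(f)\neq\emptyset$ exactly when $f\in K^*$.

\begin{defn}
For $y\in K$ let $F_y=\{f\in K^*:f(y)=0\}$ and $\cZ_y=\bigcup_{f\in F_y}\cZ(f)$. The \emph{degeneracy} of the formulation at $y$ is
\[
\delta(y)=\dim\cZ_y-\dim F_y=\dim(\LL^\perp\cap\spn\cZ_y).
\]
\end{defn}

A feasible $Y$ is primal nondegenerate if no nontrivial combination $Z$ of the constraint matrices satisfies $ZY=0$~\cite{AHO}. The next lemma shows that $\delta$ counts independent violations of this condition, whatever the data in \eqref{sdp}.

\begin{lemma}\label{lem:meaning}
\begin{enumerate}[(i)]
\item If $Y\in\LL$, $Y\succeq0$ and $\pi(Y)=y$, then $\dim\{Z\in\LL^\perp:ZY=0\}\geq\delta(y)$.
\item If $f$ is in the relative interior of $F_y$, then $\dim\cZ(f)=\delta(y)$.
\end{enumerate}
\end{lemma}
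\begin{proof}
Every $Z\in\cZ_y$ has $Z\bullet Y=0$ and hence $ZY=0$. This gives (i). The map $\rho$ sends the relative interior of the convex cone $\cZ_y$ onto that of $F_y$~\cite[Theorem 6.6]{Roc}. So the fiber $\cZ(f)$ meets the relative interior of $\cZ_y$, which gives (ii).
\end{proof}

\subsection{Degeneracy of Clique Merging}\label{sec:degmerge}

Let $1\leq r\leq n$, $P\in\R^{n\times r}$ and $X=\Pi(PP^T)$. Let $N(\D)$ be the space of vectors $p$ supported on $\D$ with $P^Tp=0$, and put $N_s=N(\C_s)$. Thus $\Sy(N(\D))$ consists of the symmetric $S$ supported on $\D\times\D$ with $SP=0$. Lemma~\ref{lem:chordal} gives
\begin{equation}\label{face}
\spn F_X=\sum_{s=1}^{\ell}\Sy(N_s).
\end{equation}
For a partition $\cP$ define
\begin{equation}\label{Delta}
\Delta(\cP,P)=\sum_{g\in\cP}\dim\sum_{s\in g}\Sy(N_s)-\dim\sum_{s=1}^\ell\Sy(N_s).
\end{equation}
For generic $P$ the $N_s$ have bases that are rational in $P$, so \eqref{Delta} takes a single generic value $\Delta_r(\cP)$.

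Comparing supports shows that $\Sy(N_s)\cap\sum_{t<s}\Sy(N_t)=\Sy(N(\D_s))$. Let $M_s$ be the subspace obtained when the sum runs only over the earlier $t$ in the group of $s$. Adding the cliques one at a time gives
\begin{equation}\label{incr}
\Delta(\cP,P)=\sum_{s=1}^{\ell}\big(\dim\Sy(N(\D_s))-\dim M_s\big),
\end{equation}
and all terms are nonnegative.

Suppose $a\in\R^n$ has no zero entry, and let $p_{ij}=a_je_i-a_ie_j$. A symmetric $S$ with $Sa=0$ is determined by its off-diagonal entries. Hence
\begin{equation}\label{lap}
\{p_{ij}p_{ij}^T: ij\in\E_g\}\ \text{ is a basis of }\ \{S\in\Sy(\G_g):Sa=0\}.
\end{equation}
For $P=a$, each of these matrices lies in some $\Sy(N_s)$ with $s\in g$. So $\Delta_1$ counts duplicated edges:
\begin{equation}\label{edges}
\Delta_1(\cP)=\sum_{g\in\cP}|\E_g|-|\E|.
\end{equation}

\begin{lemma}\label{lem:degblock}
For the formulation \eqref{assemble} let
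$\cS_g=\{S\in\Sy(\G_g):\Lambda_g^*(S)\succeq0,\ SP=0\}$.
Then $\cS_g\subseteq\Sy^n_+$, $\spn\cS_g\supseteq\sum_{s\in g}\Sy(N_s)$, and
\[
\delta(X)=\sum_{g\in\cP}\dim\cS_g-\dim\sum_{s}\Sy(N_s).
\]
Equivalently, $\delta(X)$ is the dimension of the space of tuples $S_g\in\spn\cS_g$ with $\sum_gS_g=0$.
\end{lemma}
\begin{proof}
By (B2), $\Lambda_g^*$ is injective, and $\Lambda_g^*(S)\succeq0$ implies $S\succeq0$. By (B1), $pp^T\in\cS_g$ for $p\in N_s$ and $s\in g$. Since $\ker\pi=\prod_g\ker\Lambda_g$, the space $\WW$ consists of the tuples $(\Lambda_g^*(S_g))$, and $\rho$ maps such a tuple to $\sum_gS_g$. For positive semidefinite $S_g$, the equation $\sum_gS_g\bullet X=0$ means that $S_gP=0$ for all $g$. Thus $\cZ_X\cong\prod_g\cS_g$, and \eqref{face} completes the proof.
\end{proof}

Call a block \emph{tight} at $P$ if $\spn\cS_g=\sum_{s\in g}\Sy(N_s)$. Then $\delta(X)\geq\Delta(\cP,P)$, with equality exactly when all blocks are tight.

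\subsection{A Lower Bound for All Formulations}\label{sec:lower}

The next two lemmas are stated for a general cone, so that they also apply in \S\ref{sec:moment}.

\begin{assumption}\label{ass:poly}
$\EE^*$ is a space of polynomials on $\R^n$, the cone $K$ contains every evaluation $\mathrm{ev}_x:f\mapsto f(x)$, and a formulation of $K$ of order at most $b$ is given.
\end{assumption}

For $K_\G$ we identify $S$ with the polynomial $x^TSx$, so that $\mathrm{ev}_x=\Pi(xx^T)$.

\begin{lemma}\label{lem:local}
Suppose Assumption~\ref{ass:poly} holds. For generic $a\in\R^n$ there are block indices $j(1),\ldots,j(q)$ and maps $z_k$ into $\R^{b_{j(k)}}$, analytic near $a$ and with $z_k(a)\neq0$, such that
\begin{equation}\label{factor}
\rho(Z)(x)=\sum_{k=1}^qz_k(x)^TZ_{j(k)}z_k(x)
\end{equation}
for all $Z\in\WW$ and all $x$ near $a$.
\end{lemma}
\begin{proof}
Choose a semialgebraic map $x\mapsto Y(x)\in\LL$ with $Y(x)\succeq0$ and $\pi(Y(x))=\mathrm{ev}_x$. Let the $z_k(x)$ be the columns of the square roots of its blocks. Then \eqref{factor} is the identity $\rho(Z)(x)=Z\bullet Y(x)$. Near a generic $a$ each $z_k$ is analytic, and is either identically zero or nowhere zero. Discard those of the first kind.
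\end{proof}

Fix such a point $a$. For each $k$, consider the span of the entries of $z_k$, as germs at $a$. Choose a basis $\theta_1,\theta_2,\ldots$ adapted to the filtration by order of vanishing, and let $\nu_i$ be the order of $\theta_i$. As $\varepsilon\to0$,
\[
u_k^\varepsilon(\xi):=\big(\varepsilon^{-\nu_i}\theta_i(a+\varepsilon\xi)\big)_i\ \longrightarrow\ u_k(\xi)\qquad\forall\,\xi\in\R^n .
\]
The entries of $u_k$ are the lowest order terms of the $\theta_i$, and they are linearly independent because the basis is adapted. Their span $J_k$ is the least space of de Boor and Ron~\cite{dBR}. Since $z_k(a)\neq0$,
\begin{equation}\label{Jk}
1\in J_k,\qquad \dim J_k\leq b.
\end{equation}

Call a nonzero polynomial $h$ \emph{rigid} if every polynomial $\phi$ with $|\phi|\leq|h|$ on $\R^n$ is a scalar multiple of $h$. Nonzero linear forms are rigid.

\begin{lemma}\label{lem:key}
Let $a$ be as above, let $y\in K$, and let $H_s$ be finitely many nonzero, finite dimensional spaces of polynomials. Suppose that for each $s$,
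\begin{enumerate}[(a)]
\item the polynomial $x\mapsto h((x-a)/\varepsilon)^2$ lies in $F_y$ for all $h\in H_s$ and $\varepsilon>0$;
\item a nonempty open subset of $H_s$ consists of rigid polynomials.
\end{enumerate}
Then there is an assignment $s\mapsto\kappa(s)\in\{1,\ldots,q\}$ with $H_s\subseteq J_{\kappa(s)}$ and
\begin{equation}\label{keybound}
\dim\cZ_y\ \geq\ \sum_{k=1}^q\dim\sum_{s:\,\kappa(s)=k}\Sy(H_s).
\end{equation}
\end{lemma}
\begin{proof}
\emph{Test polynomials.} Let $m_s=\dim\Sy(H_s)$. Choose $qm_s$ rigid elements of $H_s$ such that any $m_s$ of the tensors $h\otimes h$ are independent. This is possible by (b), since each new element need only avoid the zero sets of finitely many nonzero quadratic forms on $H_s$. For each chosen $h$ and each $\varepsilon$, use (a) to pick a multiplier $Z_h^\varepsilon\in\cZ_y$ of $h((x-a)/\varepsilon)^2$.

\emph{Magnification.} There are matrices $R_k^\varepsilon$ with $z_k(a+\varepsilon\xi)=R_k^\varepsilon u_k^\varepsilon(\xi)$. The maps
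\[
\Phi_k^\varepsilon(Z)=(R_k^\varepsilon)^TZ_{j(k)}R_k^\varepsilon
\]
are linear, preserve semidefiniteness, and do not depend on $h$. For each $\xi$ and all small $\varepsilon$, \eqref{factor} becomes
\begin{equation}\label{magn}
\sum_ku_k^\varepsilon(\xi)^T\,\Phi_k^\varepsilon(Z_h^\varepsilon)\,u_k^\varepsilon(\xi)=h(\xi)^2 .
\end{equation}
As the entries of $u_k$ are independent, there are finitely many points $\xi_i$ with $\sum_iu_k(\xi_i)u_k(\xi_i)^T\succ0$ for all $k$. Summing \eqref{magn} over these points shows that the matrices $\Phi_k^\varepsilon(Z_h^\varepsilon)\succeq0$ stay bounded as $\varepsilon\to0$. Along a common subsequence they converge to matrices $\Gamma_{k,h}\succeq0$. Rank cannot increase in a limit, so the tuples $(\Gamma_{k,h})_k$ span a space of dimension at most $\dim\cZ_y$.

\emph{The limits.} Factoring $\Gamma_{k,h}$ gives
\[
u_k(\xi)^T\Gamma_{k,h}u_k(\xi')=\sum_i\phi_{ki}(\xi)\phi_{ki}(\xi'),\qquad\phi_{ki}\in J_k .
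\]
By \eqref{magn}, $\sum_{k,i}\phi_{ki}^2=h^2$ on $\R^n$. Since $h$ is rigid, each $\phi_{ki}$ is a multiple of $h$. The displayed expression therefore equals $c_k(h)\,h\otimes h$, where $c_k(h)\geq0$ and $\sum_kc_k(h)=1$. Moreover, $c_k(h)>0$ implies $h\in J_k$. Let $V$ be the span of the tuples $(c_k(h)\,h\otimes h)_k$ over all chosen $h$. We have shown that $\dim V\leq\dim\cZ_y$.

\emph{Counting.} Label each chosen $h$ by the first $k$ with $c_k(h)>0$. Among those chosen from $H_s$, at least $m_s$ share a label, which we call $\kappa(s)$. Their tensors span $\Sy(H_s)$. Hence they span $H_s$, and $H_s\subseteq J_{\kappa(s)}$. Let $V_k\subseteq V$ consist of the tuples whose first $k-1$ components vanish. Projection of $V_k$ to the $k$-th component has kernel $V_{k+1}$, and its image contains $\Sy(H_s)$ whenever $\kappa(s)=k$. Summing the dimensions of these images gives \eqref{keybound}.
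\end{proof}

We return to $K_\G$. For $b\geq\max_s|\C_s|$, call $\cP$ \emph{admissible} if $|\B_g|\leq b$ for all $g\in\cP$, and put
\[
\Delta_r(b)=\min\{\Delta_r(\cP):\cP\text{ admissible}\}.
\]

\begin{theorem}\label{thm:lower}
Let $\G$ be chordal, $b\geq\max_s|\C_s|$ and $1\leq r\leq n$. Every formulation of $K_\G$ of order at most $b$ satisfies
\[
\delta(\Pi(PP^T))\geq\Delta_r(b)\quad\text{for generic }P\in\R^{n\times r}.
\]
The exceptional set may depend on the formulation.
\end{theorem}
\begin{proof}
Write $P=[a\ P']$ and $X=\Pi(PP^T)$. Fix a generic $a$, which has no zero entry and satisfies Lemma~\ref{lem:local}. The spaces $J_k$ do not depend on $P'$. For generic $P'$ all $r\times r$ minors of $P$ are nonzero, so $N_s\neq0$ exactly when $|\C_s|>r$.

Let $\widehat N_s\supseteq N_s$ be the space of vectors supported on $\C_s$ and orthogonal to $a$. We read vectors as linear forms and claim that, for generic $P'$,
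\begin{equation}\label{saturate}
0\neq N_s\subseteq J_k\ \Longrightarrow\ \widehat N_s\subseteq J_k .
\end{equation}
Suppose $|\C_s|>r$ and $\widehat N_s\not\subseteq J_k$. Then some $v\in\R^{\C_s}$, not a multiple of $a_{\C_s}$, is orthogonal to $\widehat N_s\cap J_k$. The inclusion $N_s\subseteq J_k$ would put $v$ in the range of $P_{\C_s}$. But $[v\ a_{\C_s}\ P'_{\C_s}]$ has rank $r+1$ for generic $P'$. There are finitely many pairs $(s,k)$, so \eqref{saturate} follows.

Apply Lemma~\ref{lem:key} with $y=X$ to the nonzero spaces $H_s=N_s$. Condition (a) holds because $p^Ta=0$ and $pp^T/\varepsilon^2\in F_X$ for $p\in N_s$. Split each nonempty class $\kappa^{-1}(k)$ into groups according to the connected components of its graph. Make each $s$ with $N_s=0$ a singleton. This defines a partition $\cP$. Different components have disjoint vertex sets, so splitting does not change the right side of \eqref{keybound}. With \eqref{face} we obtain $\delta(X)\geq\Delta(\cP,P)$.

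We check that $\cP$ is admissible. Let $g\subseteq\kappa^{-1}(k)$ be one of the groups. By \eqref{saturate}, $J_k$ contains $p_{ij}$ for every edge of the connected graph $\G_g$. These linear forms span a space of dimension $|\B_g|-1$. By \eqref{Jk}, $J_k$ also contains the constants, so $|\B_g|\leq b$. The singletons satisfy this bound by hypothesis.

Thus, for generic $a$, the set of $P'$ with $\delta(X)<\min_{\cP}\Delta(\cP,P)$ is null, where the minimum is over admissible partitions. The set of all such $P$ is semialgebraic, and it is null by Fubini's theorem. It therefore lies in a proper algebraic subset. For generic $P$ the minimum equals $\Delta_r(b)$.
\end{proof}

\subsection{Optimality of Clique Merging}\label{sec:opt}

Define the \emph{least degeneracy} $\delta^*_r(b)$ as the smallest value that $\delta(\Pi(PP^T))$ takes on a nonempty open set of $P\in\R^{n\times r}$, over all formulations of $K_\G$ of order at most $b$. Theorem~\ref{thm:lower} says that $\delta_r^*(b)\geq\Delta_r(b)$. The main result is the following.

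\begin{theorem}\label{thm:merge}
Let $\G$ be chordal, $b\geq\max_s|\C_s|$ and $1\leq r\leq n$.
\begin{enumerate}[(i)]
\item If $r=1$ or $\G$ is strongly chordal, then $\delta^*_r(b)=\Delta_r(b)$, and a merged formulation of order at most $b$ attains this value for generic $P$. In particular,
\[
\delta_1^*(b)=\min_{\cP\text{ admissible}}\ \sum_{g\in\cP}|\E_g|-|\E| .
\]
\item In general, some merged formulation of order at most $b$ has degeneracy at most $\gamma\,\Delta_r(b)$ for generic $P$, where
\[
\gamma=\binom{\sigma}{2}\Big/\binom{\sigma-r+1}{2}\ \leq\ \frac{r(r+1)}2
\]
and $\sigma$ is the smallest separator size exceeding $r$. If there is none, take $\gamma=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\cP$ attain $\Delta_r(b)$ and let $P$ be generic.

(i) For a merged block, $\cS_g=\{S\in\Sy(\G_g):S\succeq0,\ SP=0\}$. If $r=1$, the block is tight by \eqref{lap}. If $\G$ is strongly chordal, it is tight by \eqref{face} applied to $\G_g$. Lemma~\ref{lem:degblock} and Theorem~\ref{thm:lower} give the claim.

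(ii) Cut the clique tree between $s$ and its parent whenever $|\D_s|\leq r$, and call the resulting subtrees \emph{pieces}. At a cut we have $N(\D_s)=0$, so \eqref{incr} vanishes for the partition into pieces. This means that the spaces $\sum_{s\in\tau}\Sy(N_s)$, with $\tau$ a piece, form a direct sum. Intersecting the groups with the pieces therefore leaves $\Delta_r(\cP)$ unchanged. We may assume that each group lies in one piece.

Let $\F_s$ be the set of edges inside $\D_s$ that lie in no earlier clique of the group of $s$. We first show that the merged formulation satisfies
\begin{equation}\label{upF}
\delta(X)\leq\sum_{s:\,|\D_s|>r}|\F_s| .
\end{equation}
Each $\G_\tau$ is chordal with maximal cliques $\C_s$, $s\in\tau$. So \eqref{face} gives $\cS_g\subseteq\sum_{s\in\tau}\Sy(N_s)$ for $g\subseteq\tau$. A tuple $S_g\in\spn\cS_g$ with zero sum thus has zero sum on every piece. Each $S_g$ annihilates the first column of $P$. By \eqref{lap}, such tuples form a space of dimension at most
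\[
\sum_\tau\Big(\sum_{g\subseteq\tau}|\E_g|-|\E_\tau|\Big).
\]
Add the cliques of a piece in order. The first contributes $0$ to this expression, and each later clique $\C_s$ contributes $|\F_s|$. This proves \eqref{upF}.

Now let $|\D_s|>r$. The ratio defining $\gamma$ is nonincreasing in $\sigma$ and equals $r(r+1)/2$ at $\sigma=r+1$. By averaging, some $\T\subseteq\D_s$ with $|\T|=|\D_s|-r+1$ contains at least $|\F_s|/\gamma$ edges of $\F_s$. Choose $c\neq0$ with $P_{\D_s\setminus\T}\,c=0$ and let $v=P_\T c$. All $r\times r$ minors of $P$ are nonzero. Hence $v$ has no zero entry, and restriction to $\T$ maps $N(\D_s)$ bijectively onto $v^\perp$. By \eqref{lap} for the complete graph on $\T$, the entries at the edges inside $\T$ are independent linear functionals on $\Sy(N(\D_s))$. Those at edges of $\F_s$ vanish on $M_s$. So the $s$-th term of \eqref{incr} is at least $|\F_s|/\gamma$. Summing and using \eqref{upF} completes the proof.
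\end{proof}

For fixed $r$, the factor $\gamma$ tends to $1$ as $\sigma$ grows. A gap remains because a merged block can fail to be tight. The next construction repairs this with a larger block and no further equations.

\begin{theorem}\label{thm:block}
Every group $g$ has a block of order at most $1+|\B_g|\sum_{s\in g}|\C_s|$ that is tight at every $P$, of every rank.
\end{theorem}
\begin{proof}
Consider tuples $L=(L_s)_{s\in g}$ with $L_s\in\R^{\C_s\times\B_g}$. Write $L_{ts}$ for the columns of $L_t$ indexed by $\C_s$. Let $\mathcal L$ be the linear space of tuples for which some $T\in\Sy(\G_g)$ satisfies
\[
T_{\C_s\C_s}=L_{ss}+L_{ss}^T\quad\forall\,s\in g .
\]
The matrix $T=T(L)$ is unique and linear in $L$. Padding with zeros, define a quadratic map from $\R\times\mathcal L$ to $\Sy(\G_g)$ by
\[
Q(\lambda,L)=\Pi_g\Big(\sum_{t\in g}L_t^TL_t\Big)+\lambda\,T(L)+\lambda^2\,\Pi_g(I).
\]
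Choose coordinates on $\R\times\mathcal L$, and let $\Lambda_g$ be the linear map with $\Lambda_g(ww^T)=Q(w)$. Property (B1) follows from
\[
Q(\lambda,L)_{\C_s\C_s}=(L_{ss}+\lambda I)^T(L_{ss}+\lambda I)+\sum_{t\in g\setminus\{s\}}L_{ts}^TL_{ts}.
\]
For (B2), take $\lambda=0$ and let every row of every $L_s$ equal $x_{\B_g}^T/(\sum_{t\in g}|\C_t|)^{1/2}$. This tuple lies in $\mathcal L$ and gives $Q=\Pi_g(xx^T)$.

To prove tightness, let $S\in\cS_g$, and let $T\in\Sy(\G_g)$ be orthogonal to $\sum_{s\in g}\Sy(N_s)$. The quadratic form $T$ vanishes on each $N_s$, so
\[
T_{\C_s\C_s}=U_sP_{\C_s}^T+P_{\C_s}U_s^T
\]
for some matrices $U_s$. Put $L_s=U_sP_{\B_g}^T$. Then $L\in\mathcal L$ and $T(L)=T$. Since $SP=0$ and $\Lambda_g^*(S)\succeq0$,
\[
0\leq S\bullet Q(\lambda,L)=\lambda\,S\bullet T+\lambda^2\tr S\qquad\forall\,\lambda\in\R .
\]
Hence $S\bullet T=0$ for all such $T$, and $S\in\sum_{s\in g}\Sy(N_s)$.
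\end{proof}

\subsection{Sparse Moment Relaxations}\label{sec:moment}

Fix $d\geq1$. Let $\A_s$ be the set of exponents of degree at most $d$ supported on $\C_s$, and put $\A_g=\bigcup_{s\in g}\A_s$. Let $\EE^*$ be spanned by the monomials $x^{\alpha+\alpha'}$ with $\alpha,\alpha'$ in a common $\A_s$. The sparse moment relaxation of order $d$~\cite{Waki,Las} uses the cone
\[
K_{\G,d}=\big\{y\in\EE:\ \big(y(x^{\alpha+\alpha'})\big)_{\alpha,\alpha'\in\A_s}\succeq0\ \ \forall\,s\big\}.
\]
The rank one point $\mathrm{ev}_a$ is the solution that certifies a global minimizer $a$.

Let $e(g)$ be the number of unordered pairs of nonzero exponents, possibly equal, that lie in a common $\A_s$ with $s\in g$. Let $e_0$ be the number of monomials of degree at least two in $\EE^*$.

\begin{theorem}\label{thm:moment}
Let $\G$ be chordal and $b\geq\max_s|\A_s|$. Every formulation of $K_{\G,d}$ of order at most $b$ satisfies, for generic $a\in\R^n$,
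\[
\delta(\mathrm{ev}_a)\ \geq\ \min\Big\{\sum_{g\in\cP}e(g)-e_0:\ |\A_g|\leq b\ \ \forall\,g\in\cP\Big\}.
\]
Merging the moment matrices along a minimizing partition gives equality at every $a$.
\end{theorem}
\begin{proof}
For a partition $\cP$, take blocks $Y_g$ indexed by $\A_g$. Require $[Y_g]_{\alpha\alpha'}=y(x^{\alpha+\alpha'})$ whenever $\alpha,\alpha'\in\A_s$ for some $s\in g$. The sets $\A_s$ inherit the running intersection property. So by Lemma~\ref{lem:chordal}, positive semidefinite $Y_g$ exist exactly when $y\in K_{\G,d}$. The moments of a Gaussian measure give positive definite $Y_g$. Thus this is a formulation.

Its multipliers are the tuples of positive semidefinite Gram matrices supported on the constrained entries, and $\rho$ adds the polynomials they represent. Translation preserves the span of the monomials of each $\A_s$, so in computing $\delta(\mathrm{ev}_a)$ we may take $a=0$. The represented polynomial vanishes at $0$ exactly when each Gram matrix has a zero row at the exponent $0$. These tuples span a space of dimension $\sum_ge(g)$. Their images span the monomials of degree at least two. Hence $\dim F_{\mathrm{ev}_a}=e_0$ and $\delta(\mathrm{ev}_a)=\sum_ge(g)-e_0$.

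For the lower bound we apply Lemma~\ref{lem:key} with $y=\mathrm{ev}_a$ and $H_s=\spn\{\xi^\alpha:0\neq\alpha\in\A_s\}$. Condition (a) is clear. To check (b), suppose first that $\C_s$ contains distinct $i,j$. The polynomial $\xi_i^d+\xi_j$ has degree $d$, is irreducible and changes sign. The same holds for all nearby $h\in H_s$. Indeed, a sequence of proper factorizations with one factor normalized would have a subsequence converging to a proper factorization. If $|\phi|\leq|h|$, then $h$ divides $\phi$, and the quotient is a bounded polynomial, hence constant. So $h$ is rigid. If $|\C_s|=1$, the same division applies to the open set of $h\in H_s$ with $d$ simple real roots.

Let $\cP$ consist of the nonempty classes $g=\kappa^{-1}(k)$. By \eqref{Jk}, $J_k$ contains every monomial with exponent in $\A_g$, so $|\A_g|\leq b$. Finally $\dim\sum_{s\in g}\Sy(H_s)=e(g)$, and \eqref{keybound} gives the bound.
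\end{proof}

The minimum is at least $e(\{1,\ldots,\ell\})-e_0$, whatever the value of $b$. This number is positive when $d\geq2$ and $\G$ has an edge $ij$, because $\xi_i^2\cdot\xi_j^2=\xi_i\xi_j\cdot\xi_i\xi_j$. So larger blocks remove only the part of the degeneracy that comes from overlaps.

\subsection{Ill-conditioning in IPM}\label{sec:cond}

Given a formulation, write \eqref{sdp} as $\min\{C\bullet Y:\cA(Y)=\bar\beta,\ Y\succeq0\}$, where the equations include $Y\in\LL$. On the central path $YZ=\mu I$, the Schur complement is the map $w\mapsto\cA(Y\cA^*(w)Z^{-1})$. Its sensitivity to degeneracy is known from Toh~\cite{Toh}. We record a version that needs complementarity only in the original problem.

\begin{assumption}\label{ass:reg}
$\cA$ is surjective, $\bar\beta\neq0$, and the SDP over $\BB$ and its dual are strictly feasible. Problem \eqref{sdp} has a solution $y^*$ and a dual slack $f=f_0-\sum_i\zeta_if_i$ in the relative interior of $F_{y^*}$.
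\end{assumption}

For $K_\G$, the last condition holds whenever the original SDP has a strictly complementary solution.

\begin{theorem}\label{thm:cond}
Suppose Assumption~\ref{ass:reg} holds. As $\mu\to0$, the Schur complement has at least $\delta(y^*)$ eigenvalues of size $O(\mu)$ and one of size $\Omega(1/\mu)$. If $\delta(y^*)>0$, its condition number is $\Omega(1/\mu^2)$.
\end{theorem}
\begin{proof}
Let $\nu=\sum_jb_j$. The quadratic form of the Schur complement is
\[
\mu\,\|Z^{-1/2}\cA^*(w)Z^{-1/2}\|_F^2=\mu^{-1}\|Y^{1/2}\cA^*(w)Y^{1/2}\|_F^2 .
\]
For $w=\bar\beta$ the matrix on the right has trace $\|\bar\beta\|^2$. So the largest eigenvalue is at least $\|\bar\beta\|^2/(\nu\mu)$.

Let $Y^*$ be feasible with $\pi(Y^*)=y^*$. Each $Z'\in\cZ(f)$ is a dual feasible slack with $Y^*\bullet Z'=0$. From $(Y-Y^*)\bullet(Z-Z')=0$ we get $Y\bullet Z'\leq\nu\mu$. Hence
\[
\|Z^{-1/2}Z'Z^{-1/2}\|_F\leq\tr(Z^{-1}Z')\leq\nu .
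\]
By Lemma~\ref{lem:meaning}, differences of elements of $\cZ(f)$ span a fixed subspace of the range of $\cA^*$ of dimension $\delta(y^*)$. The quadratic form is $O(\mu)\|w\|^2$ on its preimage, and the min-max principle gives the claim.
\end{proof}

\section{Examples}\label{sec:ex}

All values in this section are exact.

\subsection{The Conversion Approach}

By \eqref{incr}, conversion has generic degeneracy $\sum_{s:|\D_s|>r}\binom{|\D_s|-r+1}{2}$. By \eqref{edges} and Theorem~\ref{thm:merge}, it is least degenerate at rank one exactly when no two cliques that share an edge have a union of at most $b$ vertices. The example of~\cite{RK} has cliques $\{1,2,3\}$ and $\{2,3,4\}$. There $\delta_1^*(3)=1$, so conversion is optimal among all formulations with $3\times3$ blocks.

\subsection{Banded Patterns}

Let $\C_s=\{s,\ldots,s+w\}$ for $s=1,\ldots,n-w$, and let $r\leq w<b$. An admissible group has at most $b-w$ cliques. In \eqref{incr}, the first clique of each group contributes $\binom{w-r+1}{2}$, unless it is $\C_1$. The other terms vanish when the groups are intervals. Hence
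\[
\delta^*_r(b)=\Big(\Big\lceil\frac{n-w}{b-w}\Big\rceil-1\Big)\binom{w-r+1}{2}.
\]
For $n=1000$, $w=10$ and $r=1$, conversion has degeneracy $44505$. The least degeneracy with blocks of order $20$ is $4410$.

\subsection{Block-arrow Patterns}

Let the cliques share $w>r$ vertices and otherwise be disjoint, with $|\C_s|=w+n_s$. Then \eqref{incr} gives $\Delta_r(\cP)=(|\cP|-1)\binom{w-r+1}{2}$. An admissible partition is a packing of items of sizes $n_s$ into bins of capacity $b-w$. Bin packing is strongly NP-hard~\cite{GJ}. So computing $\delta_r^*(b)$ is NP-hard, already for $r=1$ and $w=2$.

\subsection{A Formulation that Beats Every Merging}\label{sec:sun}

Let $r=2$ and $b=253$. Let $\C_1=\{1,\ldots,253\}$ contain disjoint triples $\T_1,\T_2,\T_3$, and put
\[
\C_2=\T_1\cup\T_2\cup\{254\},\quad
\C_3=\T_2\cup\T_3\cup\{255\},\quad
\C_4=\T_3\cup\T_1\cup\{256\}.
\]
In an admissible partition $\C_1$ is alone. For generic $P$, each of the three separators has $\dim\Sy(N(\D_s))=10$, and each $\Sy(N(\T_i))$ has dimension $1$. By \eqref{incr}, $\Delta_2(\cP)=30$ for singletons, and $\Delta_2(\cP)=29$ if exactly two small cliques are grouped.

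Now take the group $g=\{2,3,4\}$. Then $M_3=\Sy(N(\T_2))$. Matrices in $M_4$ vanish on $\T_1\times\T_3$, so $M_4=\Sy(N(\T_1))\oplus\Sy(N(\T_3))$. Hence $\Delta_2(253)=27$, and $\dim\sum_{s\in g}\Sy(N_s)=3\cdot15-3=42$.

The graph $\G_g$ is chordal, but it has the additional maximal clique $\T_1\cup\T_2\cup\T_3$. By \eqref{face} for $\G_g$, the merged block has $\dim\cS_g=28+3(15-10)=43$. So the best merged formulation has degeneracy $28$.

The block of Theorem~\ref{thm:block} for $g$ has order at most $1+12\cdot21=253$. Together with the ordinary block for $\C_1$ it gives degeneracy $27$. By Theorem~\ref{thm:lower}, $\delta_2^*(253)=27$.

\section{Conclusions \& Future Work}\label{sec:concl}

We compared clique decomposition with all strictly feasible formulations of the same cone under a bound on the block order. At generic points, merging cliques is exactly the least degenerate choice at rank one, including for sparse moment relaxations, and at every rank for strongly chordal SDPs. For other chordal SDPs it is optimal within a factor depending only on the rank, and it can be strictly improved.

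The exact value of $\delta_r^*(b)$ for $r\geq2$ on general chordal graphs remains open. A first step would be to find the smallest order of a tight block. Our bounds also leave room for formulations that are adapted to the solution as an IPM proceeds.

\end{document}
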